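# Softmax Value Iteration without the Logarithm: Sharp Error Bounds in Continuous Action Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Value iteration with the Boltzmann softmax operator underlies the SD2 and SD3 algorithms for continuous control. Pan, Cai and Huang bounded its error through the near-optimal sets of all the iterates. At inverse temperature $\beta$, their bound is of order $\ln\beta/\beta$ even around a quadratic maximum. In this paper, we bound the error from above and below, in every MDP, by the gap between the max and the softmax of $Q^*$ alone. We then remove the logarithm whenever the near-optimal sets of $Q^*$ satisfy a volume doubling condition, with no assumption on the iterates or the transitions. When $Q^*$ is concave in a $d$-dimensional action, we determine the worst-case error exactly for every $d$ and every discount factor $\gamma$. It equals $M(d,\gamma)/\beta$, where $M(d,\gamma)$ solves an explicit scalar equation and grows like $dH\ln H$ in the horizon $H=1/(1-\gamma)$. We also show that the factor $\ln H$ disappears under a continuity condition on the transitions, and that for Lipschitz $Q^*$ with bounded transition densities, the factor $\ln\beta$ disappears on average over temperatures.

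## 1 Introduction

The Boltzmann softmax operator is a common substitute for the max operator in value estimation. It is neither monotone nor a non-expansion, and value iteration with it can have several fixed points [1]. Its error can nevertheless be controlled for finitely many actions [11, 13]. Pan, Cai and Huang [10] obtained such a guarantee for continuous actions and used it to motivate their SD2 and SD3 algorithms. Let $F(Q,s,\epsilon)$ be the volume of the $\epsilon$-optimal actions of $Q(s,\cdot)$, and $|\mathcal A|$ the volume of the action space. Their Theorem 2 states that

$$
\|V_t-V^*\|_\infty\le\gamma^t\|V_0-V^*\|_\infty+\frac{\beta\epsilon+|\mathcal A|-1}{(1-\gamma)\beta}-\sum_{k=1}^t\gamma^{t-k}\frac{\min_s\ln F(Q_k,s,\epsilon)}{\beta}.\tag{1}
$$

However, Eq. (1) does not identify the size of the error. It depends on the iterates $Q_k$, which change with $\beta$. Moreover, when $F$ scales as a positive power of $\epsilon$, the best choice of $\epsilon$ gives order $\ln\beta/\beta$. Later estimates for Lipschitz functions have the same order [5, 6].

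For a single concave function on a convex body in $\mathbb R^d$, the gap between max and softmax is at most $d/\beta$ [3, 6, 7]. To use this in the argument behind Eq. (1), one needs every iterate to be concave. Closeness to a concave $Q^*$ does not obviously suffice, since a perturbation of size $\ln\beta/\beta$ can change the Boltzmann weights by a power of $\beta$.

In this paper, we overcome this difficulty by comparing the softmax of an iterate with the softmax of $Q^*$ at *other temperatures*. Let $G(\beta)$ be the largest gap, over states, between the max and the softmax of $Q^*$. We first show that every MDP and every initialization satisfy

$$
\frac{G(2\beta)}{1+\gamma}\le\limsup_{t\to\infty}\|V_t-V^*\|_\infty\le\frac{1+\gamma}{1-\gamma}\,G\Big(\frac{(1-\gamma)\beta}{2}\Big).
$$

Next, we derive a finite-time $O(1/\beta)$ bound under a doubling condition on $Q^*$, which covers concave functions and many multimodal ones. For concave $Q^*$ we find the best possible constant. It is strictly larger than the value $d/(1-\gamma)$ that concave iterates would give, by a factor asymptotic to $\ln\frac1{1-\gamma}$. Finally, we give the first-order term of the error under continuous transitions, and a bound averaged over temperatures when $Q^*$ is only Lipschitz.

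## 2 Preliminaries

We consider an MDP $(\mathcal S,\mathcal A,r,p,\gamma)$ with bounded measurable reward and $\gamma\in(0,1)$, and write $H=1/(1-\gamma)$. The action space $\mathcal A\subset\mathbb R^d$ is bounded with positive volume, and $\mu$ is the uniform probability measure on it. Let $PV(s,a)=\mathbb E_{s'\sim p(\cdot|s,a)}V(s')$. As usual, we assume that the optimality equations $Q^*=r+\gamma PV^*$ and $V^*(s)=\sup_aQ^*(s,a)$ have a bounded measurable solution.

For bounded measurable $f:\mathcal A\to\mathbb R$, let
$$
\operatorname{softmax}_\beta(f)=\frac{\int fe^{\beta f}\,d\mu}{\int e^{\beta f}\,d\mu}.
$$
Given $\beta>0$ and any bounded measurable $V_0$, softmax value iteration is
$$
Q_{t+1}=r+\gamma PV_t,\qquad V_{t+1}(s)=\operatorname{softmax}_\beta(Q_{t+1}(s,\cdot)).
$$
We do not assume that it converges. We write
$$
R=\|V_0-V^*\|_\infty,\qquad \mathcal E(\beta)=\limsup_{t\to\infty}\|V_t-V^*\|_\infty .
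$$
Since $V_0$ is arbitrary, bounds on $\mathcal E(\beta)$ apply in particular to every fixed point.

Following [10], let $\mathcal C(Q,s,\epsilon)=\{a:Q(s,a)\ge\sup_{a'}Q(s,a')-\epsilon\}$, with volume $F(Q,s,\epsilon)$. The *softmax gap* of $Q^*$ at inverse temperature $b$ is
$$
g_s(b)=V^*(s)-\operatorname{softmax}_b(Q^*(s,\cdot)),\qquad G(b)=\sup_sg_s(b).
$$
Finally, $\pi_\beta(da|s)\propto e^{\beta Q^*(s,a)}\mu(da)$ is the Boltzmann policy of $Q^*$. Its value function is $V^{\pi_\beta}$, and its transition operator is $P_\beta V(s)=\int PV(s,a)\,\pi_\beta(da|s)$.

## 3 Two-Sided Analysis of the Softmax Operator

In this section, we make no further assumption on the MDP. Theorem 1 compares the softmax of a function $Q$ with that of a reference function $\bar Q$ lying above it. Its proof is in Appendix A.1.

**Theorem 1.** *Let $Q\le\bar Q$ be bounded measurable functions on $\mathcal A$. Put $g(b)=\sup\bar Q-\operatorname{softmax}_b(\bar Q)$ and $E=\sup\bar Q-\operatorname{softmax}_\beta(Q)$, and let $\bar\pi\propto e^{\beta\bar Q}\mu$. For all $\theta\in[0,1)$ and $\eta>0$,*
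$$
0\le(1-\theta)E\le\frac1\beta\int_{\theta\beta}^{\beta}g(b)\,db+\mathbb E_{\bar\pi}[\bar Q-Q],\tag{2}
$$
$$
g((1+\eta)\beta)\le E+\frac{\|\bar Q-Q\|_\infty}{\eta}.\tag{3}
$$

**Remark.** Take $\theta=0$ and both functions equal to $Q(s,\cdot)$. The right side of Eq. (2) is then at most $\epsilon+\beta^{-1}\ln(|\mathcal A|/F(Q,s,\epsilon))$, as shown in Appendix A.1. Since $\ln|\mathcal A|\le|\mathcal A|-1$, this case implies Theorem 1 of [10], from which Eq. (1) is derived.

The gain comes from $\theta>0$. If $g(b)$ decays like $1/b$, its integral over $[0,\beta]$ grows like $\ln\beta$, while its integral over $[\theta\beta,\beta]$ stays bounded. The price is a factor $1/(1-\theta)$, which the discount absorbs when $\theta<1-\gamma$.

We now apply Theorem 1 to value iteration with $Q^*$ as the reference. Define
$$
D_\theta(s)=\frac1\beta\int_{\theta\beta}^\beta g_s(b)\,db .
$$
The following result is proved in Appendix A.2.

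**Theorem 2.** *Let $\theta_0,\theta_1,\ldots\in[0,1)$ and $w_j=\prod_{i<j}(1-\theta_i)^{-1}$. For every iteration $t$ and state $s$,*
$$
|V_t(s)-V^*(s)|\le(2w_t-1)\gamma^tR+\sum_{j=0}^{t-1}w_{j+1}\gamma^j\,(P_\beta^jD_{\theta_j})(s).\tag{4}
$$
*Moreover,*
$$
\frac{G(2\beta)}{1+\gamma}\le\mathcal E(\beta)\le(1+\gamma)H\,G\Big(\frac{\beta}{2H}\Big).\tag{5}
$$

Therefore, the rate of the error is a property of $Q^*$. As $\beta\to\infty$, we have $\mathcal E(\beta)\to0$ if and only if $G(\beta)\to0$. For each $\alpha>0$, we have $\mathcal E(\beta)=O(\beta^{-\alpha})$ if and only if $G(\beta)=O(\beta^{-\alpha})$. Unlike Eq. (1), the bound in Eq. (4) contains no iterates, and it averages over the visited states instead of taking the worst one.

## 4 Error Bounds without the Logarithm

In this section, we first give a geometric condition under which the error is $O(1/\beta)$ and determine the optimal constant. We then study the effect of additional regularity of the transitions.

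### 4.1 Volume Doubling Gives the Rate $1/\beta$

For $K\ge1$ and $\kappa>0$, we call $Q^*$ *$(K,\kappa)$-doubling* if
$$
F(Q^*,s,\lambda\epsilon)\le K\lambda^\kappa F(Q^*,s,\epsilon)\qquad\text{for all }s,\ \epsilon>0,\ \lambda\ge1 .
$$
Two classes of examples are the following.

**Concave functions.** Suppose that $\mathcal A$ is compact and convex, and that each $Q^*(s,\cdot)$ is continuous and concave. Shrinking $\mathcal C(Q^*,s,\lambda\epsilon)$ by the factor $1/\lambda$ towards a maximizer maps it into $\mathcal C(Q^*,s,\epsilon)$. Hence $Q^*$ is $(1,d)$-doubling.

**Polynomial volume growth.** Suppose that $c_1\le F(Q^*,s,\epsilon)/\min(1,\epsilon)^{\alpha_s}\le c_2$ for all $s$ and $\epsilon$, where $c_1>0$ and $0\le\alpha_s\le\kappa$. Then $Q^*$ is $(c_2/c_1,\kappa)$-doubling. For finite $\mathcal S$ and compact $\mathcal A$, this holds with $\kappa=d/2$ when each $Q^*(s,\cdot)$ is $C^2$ and its global maxima are interior and nondegenerate. Its other local maxima are unrestricted.

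Theorem 3 keeps the transient rate $\gamma^t$ of Eq. (1). Its proof is in Appendix B.1.

**Theorem 3.** *If $Q^*$ is $(K,\kappa)$-doubling, then for all $\beta>0$, $t\ge0$ and $\delta\in(0,1)$,*
$$
\|V_t-V^*\|_\infty\le\frac{1+\delta}{1-\delta}\gamma^tR+\frac{H}{(1-\delta)\beta}\Big(\ln K+\kappa+\kappa\ln\frac H\delta\Big).
$$

### 4.2 The Worst-Case Error Can Be Computed Exactly

Theorem 3 replaces $\ln\beta$ by $\ln H$. We now show that this last factor is necessary, by finding the best constant for $K=1$. Define
$$
I(x)=\int_0^\infty ze^{-z}(1+x+z)^\kappa dz,\qquad J(y)=\int_0^{1+y}ze^{z}(1+y-z)^\kappa dz .
$$
The proof of Theorem 4 is in Appendix B.2.

**Theorem 4.** *The equation $I(M)=J((1-\gamma)M)$ has a unique solution $M=M(\kappa,\gamma)$ in $[0,\infty)$, and the following hold.*

*(a) If $Q^*$ is $(1,\kappa)$-doubling, then $\mathcal E(\beta)\le M(\kappa,\gamma)/\beta$ for every $\beta>0$ and every $V_0$.*

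*(b) For all $d,\kappa,\gamma$, there is an MDP whose action space is the unit ball of $\mathbb R^d$ and whose $Q^*$ is $(1,\kappa)$-doubling, such that $\lim_{\beta\to\infty}\beta\mathcal E(\beta)=M(\kappa,\gamma)$ for every $V_0$. When $\kappa=d$, this $Q^*$ is concave and $1$-Lipschitz in the action.*

*(c) $M(\kappa,\gamma)>\kappa H$, and for fixed $\kappa$, as $\gamma\to1$,*
$$
M(\kappa,\gamma)=H\big(\kappa\ln H+(\kappa-1)\ln\ln H+O(1)\big).
$$

Thus the supremum of $\beta\mathcal E(\beta)$ over all temperatures and all MDPs in the concave class of Section 4.1 is exactly $M(d,\gamma)$. For $d=1$, it equals $Hy$, where $(1-1/y)e^{1+y}=\gamma/(1-\gamma)$. At $\gamma=0.99$ this is about $389$, whereas $dH=100$.

**Remark.** In the MDP of part (b), the best actions lead to the successors whose values are most underestimated. This flattens the peak of the iterate into a plateau, on which the softmax operator places much of its weight. The resulting loss widens the plateau at the preceding state.

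### 4.3 Continuous Transitions Remove the Factor $\ln H$

The mechanism above requires near-optimal actions with very different successors. To measure this, let
$$
\omega(\epsilon)=\sup_s\ \sup_{a,a'\in\mathcal C(Q^*,s,\epsilon)}\mathrm{TV}\big(p(\cdot|s,a),p(\cdot|s,a')\big),
$$
where total variation takes values in $[0,1]$. When $\omega$ vanishes at zero, Theorem 3 can be refined to a first-order expansion. The proof is in Appendix B.3.

**Theorem 5.** *Suppose that $Q^*$ is $(K,\kappa)$-doubling and that $\omega(\epsilon)\to0$ as $\epsilon\to0$. Then, uniformly in $V_0$,*
$$
\limsup_{t\to\infty}\|V_t-V^{\pi_\beta}\|_\infty=o(1/\beta)\qquad(\beta\to\infty).
$$
*If $K=1$, then $\mathcal E(\beta)\le(\kappa H+o(1))/\beta$.*

### 4.4 Lipschitz Continuity Suffices at Most Temperatures

Without doubling, the logarithm can be present in the sup norm. Let $\mathcal S=[0,1]$ with uniform transitions, let $\mathcal A$ be the unit ball, and let $r(s,a)=-\min(\|a\|,s)$. Then $V^*=0$ and $Q^*=r$.

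For large $b$, consider $s=d\ln b/(2b)$. The actions with $\|a\|<s$ have unnormalized Boltzmann weight at most $s^d=o(b^{-d/2})$, while the others have weight $(1-s^d)b^{-d/2}$. Hence $g_s(b)=(1-o(1))s$, and Eq. (5) gives $\mathcal E(\beta)=\Omega(\ln\beta/\beta)$.

In this example the bad state moves with $\beta$. Theorem 6 shows that any fixed state is bad at only a small fraction of temperatures. Its proof is in Appendix B.4.

**Theorem 6.** *Let $\mathcal A$ be compact and convex, and let each $Q^*(s,\cdot)$ be $L$-Lipschitz. Suppose that $p(\cdot|s,a)\le C\nu$ for all $s,a$ and some probability measure $\nu$. Fix $V_0$, and put $\mathcal E_s(\beta)=\limsup_t|V_t(s)-V^*(s)|$. For every state $s$ and every $\bar\beta>0$,*
$$
\int_0^{\bar\beta}\mathcal E_s(\beta)\,d\beta\le2CdH\ln(2H)\Big[1+\ln\Big(1+\frac{\bar\beta L\operatorname{diam}\mathcal A}{d}\Big)\Big].
$$

Consequently, if $\ln\beta$ is uniform on $[0,\ln\bar\beta]$, the mean of $\beta\mathcal E_s(\beta)$ is at most $2CdH\ln(2H)+o(1)$ as $\bar\beta\to\infty$. A bound of order $\ln\beta/\beta$ would give only $O(\ln\bar\beta)$ for this mean. The condition on $p$ always holds for finite $\mathcal S$, with $C=|\mathcal S|$.

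## 5 Related Work

For finite action spaces, error bounds for the softmax Bellman operator were given by Song et al. [13] and Pan et al. [11]. Lu et al. [8] prove an exponentially small error for the softmax fixed point of finite average-reward MDPs, under irreducibility and an identification condition. Their rate relies on a positive action gap, which is generally absent with continuous actions.

The closest work is [10], whose Theorems 1 and 2 we strengthen. Lyu et al. [9] extend that analysis to other weighting functions. The comparison of softmax with log-sum-exp, which is the case $\theta=0$ of our argument, is already used in [10].

For a single function, Kalai and Vempala [7] proved the gap $d/\beta$ in the linear case, and de Klerk and Laurent [3] give the extension to concave functions. Holzmüller and Bach [5] bound the log-partition function of a Lipschitz function by the standard shrinking argument that we use in Appendix B.4. Huang et al. [6] use the one-step bounds $(1+d\ln(1+dL\beta))/\beta$ and $d/\beta$, for Lipschitz and concave functions respectively, to analyze an actor-critic method with Gibbs policies. These estimates concern the function to which the softmax is applied. Our shape assumptions concern only $Q^*$.

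The bias of entropy regularization is studied in [12, 14]. Its Bellman operator uses log-sum-exp, which is monotone and non-expansive, so the difficulty addressed here does not arise. Dai and Zhang [2] relate near-optimal volumes to the first-order error of a different contractive operator, the expected maximum over sampled actions. Theorem 5 is similar in form to their expansion for a unique optimal action.

The two ingredients of Eq. (2), convexity of the log-partition function and the Gibbs–Bogoliubov inequality, are classical in statistical mechanics (see, e.g., [4]).

## 6 Conclusion

We have shown that the error of softmax value iteration is determined by the softmax gap of $Q^*$, up to factors and temperature changes that depend only on $\gamma$. Under volume doubling the error is $O(1/\beta)$, and for concave $Q^*$ its exact worst case is $M(d,\gamma)/\beta$. These results concern the exact iteration, as does Eq. (1). They do not assert convergence to a fixed point, and they do not cover the sampled, clipped estimator or the function approximation used in SD2 and SD3. Extending them to that setting and finding the exact constant for $K>1$ are natural next steps.

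## Appendix A Proofs in Section 3

For bounded measurable $U$ on $\mathcal A$, write
$$
Z_U(b)=\int e^{-bU}d\mu,\qquad\langle U\rangle_b=\frac{\int Ue^{-bU}d\mu}{Z_U(b)} .
$$
Then $\langle U\rangle_b=-(\ln Z_U)'(b)$. Its derivative in $b$ is minus a variance, so it is nonincreasing. Also, $c-\operatorname{softmax}_b(f)=\langle c-f\rangle_b$ for every constant $c$.

Let $\Delta_s=V^*(s)-Q^*(s,\cdot)\ge0$ and $Z_s=Z_{\Delta_s}$. Then
$$
g_s(b)=\langle\Delta_s\rangle_b,\qquad D_\theta(s)=\frac1\beta\ln\frac{Z_s(\theta\beta)}{Z_s(\beta)}.\tag{6}
$$

### A.1 Proof of Theorem 1

Put $\Delta=\sup\bar Q-\bar Q\ge0$, $h=\bar Q-Q\ge0$ and $U=\Delta+h$. Then $g(b)=\langle\Delta\rangle_b$ and $E=\langle U\rangle_\beta\ge0$.

For Eq. (2), monotonicity in $b$ gives
$$
(1-\theta)\beta E\le\int_{\theta\beta}^\beta\langle U\rangle_b\,db=\ln Z_U(\theta\beta)-\ln Z_U(\beta).
$$
Since $h\ge0$, we have $Z_U(\theta\beta)\le Z_\Delta(\theta\beta)$. By Jensen's inequality,
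$$
Z_U(\beta)=Z_\Delta(\beta)\,\mathbb E_{\bar\pi}e^{-\beta h}\ge Z_\Delta(\beta)\,e^{-\beta\mathbb E_{\bar\pi}h}.
$$
As $\ln Z_\Delta(\theta\beta)-\ln Z_\Delta(\beta)=\int_{\theta\beta}^\beta g(b)\,db$, Eq. (2) follows.

For Eq. (3), let $T=E+\|h\|_\infty/\eta$ and $W=\exp\big(\beta[h-\eta(\Delta-E)]\big)$. We claim that, pointwise,
$$
(\Delta-T)W\le U-E.\tag{7}
$$
The inequality $\Delta-T\le U-E$ always holds, and there are three cases.

- If $\Delta\ge T$, then $W\le1$ and $\Delta-T\ge0$, so Eq. (7) holds.
- If $\Delta<T$ and $U\ge E$, the left side is negative and the right side is nonnegative.
- If $U<E$, then $\Delta<E$. Hence $W\ge1$ and $\Delta-T<0$, so Eq. (7) holds.

Multiply Eq. (7) by $e^{-\beta U}$ and integrate. Since $We^{-\beta U}=e^{\eta\beta E}e^{-(1+\eta)\beta\Delta}$, we get
$$
e^{\eta\beta E}\int(\Delta-T)e^{-(1+\eta)\beta\Delta}d\mu\le\int(U-E)e^{-\beta U}d\mu=0 .
$$
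Thus $g((1+\eta)\beta)\le T$. $\square$

For the remark after Theorem 1, note that $\int_0^\beta g(b)\,db=-\ln Z_\Delta(\beta)$ and $Z_\Delta(\beta)\ge e^{-\beta\epsilon}\mu\{\Delta\le\epsilon\}$.

### A.2 Proof of Theorem 2

Let $c=\sup(V_0-V^*)$ and $c'=\sup(V^*-V_0)$, so that $|c|,|c'|\le R$. Define
$$
u_t=V^*-V_t+\gamma^tc .
$$
Then $0\le u_0\le c+c'$ and $\limsup_t\|u_t\|_\infty=\mathcal E(\beta)$. Since $Q_{t+1}-\gamma^{t+1}c=Q^*-\gamma Pu_t$, we have the exact recursion
$$
u_{t+1}(s)=\big\langle\Delta_s+\gamma Pu_t(s,\cdot)\big\rangle_\beta.\tag{8}
$$
In particular, $u_t\ge0$ for all $t$. We may therefore apply Theorem 1 with $\bar Q=Q^*(s,\cdot)$ and $Q=\bar Q-\gamma Pu_t(s,\cdot)$, for which $E=u_{t+1}(s)$. Eq. (2) gives
$$
u_{t+1}\le\frac{D_\theta+\gamma P_\beta u_t}{1-\theta}\qquad\text{for every }\theta\in[0,1).
$$
Use $\theta_j$ to bound $u_{t-j}$, for $j=0,\dots,t-1$. As $P_\beta$ is a Markov operator,
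$$
u_t\le w_t\gamma^t(c+c')+\sum_{j=0}^{t-1}w_{j+1}\gamma^jP_\beta^jD_{\theta_j}.
$$
Now subtract $\gamma^tc$ and use $w_tc'+(w_t-1)c\le(2w_t-1)R$. This bounds $V^*-V_t$ by the right side of Eq. (4). In the other direction, $u_t\ge0$ gives $V_t-V^*\le\gamma^tR$. This proves Eq. (4).

For the upper bound in Eq. (5), take $\theta_j=\theta=1/(2H)$ for all $j$. Then
$$
w_t\gamma^t=\Big(\frac{2\gamma}{1+\gamma}\Big)^t\to0,\qquad\sum_{j\ge0}w_{j+1}\gamma^j=\frac1{1-\theta-\gamma}=2H.\tag{9}
$$
Since $g_s$ is nonincreasing, $D_\theta\le(1-\theta)G(\theta\beta)=\frac{1+\gamma}2G(\theta\beta)$, and the bound follows.

For the lower bound, Eq. (3) with $\eta=1$ gives $G(2\beta)\le\|u_{t+1}\|_\infty+\gamma\|u_t\|_\infty$ for every $t$. Taking the upper limit gives $G(2\beta)\le(1+\gamma)\mathcal E(\beta)$. $\square$

## Appendix B Proofs in Section 4

### B.1 Proof of Theorem 3

By Fubini's theorem, $Z_s(b)=|\mathcal A|^{-1}\int_0^\infty e^{-x}F(Q^*,s,x/b)\,dx$. Doubling and Eq. (6) therefore give, for $\theta\in(0,1)$,
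$$
Z_s(\theta\beta)\le K\theta^{-\kappa}Z_s(\beta),\qquad D_\theta(s)\le\frac{\ln K+\kappa\ln(1/\theta)}{\beta}.\tag{10}
$$
Choose $\theta_j=\delta(1-\gamma)\gamma^j$. These numbers sum to $\delta$, so $w_j\le1/(1-\delta)$ and $2w_t-1\le(1+\delta)/(1-\delta)$. Moreover,
$$
\sum_{j\ge0}\gamma^j\ln\frac1{\theta_j}=H\ln\frac H\delta+\gamma H^2\ln\frac1\gamma\le H\Big(\ln\frac H\delta+1\Big),
$$
because $\gamma\ln(1/\gamma)\le1-\gamma$. Substituting these estimates into Eq. (4) completes the proof. $\square$

### B.2 Proof of Theorem 4

**Step 1: the worst perturbation.** Let $\psi(z)=ze^{-z}$, which increases on $(-\infty,1]$ and decreases on $[1,\infty)$. For $0\le m\le M$ and $x\ge0$, define
$$
\varphi_{M,m}(x)=\max_{0\le h\le m}\psi(x+h-M).
$$
The maximum is attained at
$$
h_{M,m}(x)=\min\{m,\max\{0,1+M-x\}\}.
$$
Put $y=M-m$. Then $\varphi_{M,m}(x)$ equals $\psi(x-y)$ for $x\le1+y$, equals $1/e$ for $1+y\le x\le1+M$, and equals $\psi(x-M)$ for $x\ge1+M$.

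Let $\sigma$ be a measure on $[0,\infty)$ for which $N(x)=\sigma([0,x])$ grows at most polynomially. Fubini's theorem gives $\int\varphi_{M,m}\,d\sigma=-\int_0^\infty\varphi_{M,m}'(x)N(x)\,dx$, that is,
$$
e\int\varphi_{M,m}\,d\sigma=\int_0^\infty ze^{-z}N(1+M+z)\,dz-\int_0^{1+y}ze^zN(1+y-z)\,dz.\tag{11}
$$
For $N(x)=x^\kappa$, this becomes
$$
e\int_0^\infty\varphi_{M,m}(x)\,\kappa x^{\kappa-1}dx=I(M)-J(M-m).\tag{12}
$$
When $m=0$, the left side is a gamma integral. Evaluating it yields
$$
I(y)-J(y)=\Gamma(\kappa+1)(\kappa-y)e^{1+y}\qquad(y\ge0).\tag{13}
$$

**Step 2: a scalar recursion.** From the definition of $I$, we have $0<I'(x)\le\kappa I(x)/(1+x)$. Also,
$$
e^{-1-y}J(y)=\int_0^{1+y}(1+y-x)e^{-x}x^\kappa dx\tag{14}
$$
is increasing in $y$, so $J'\ge J>0$. For $M\ge m\ge0$, let
$$
\ell(M,m)=\ln J(M-m)-\ln I(M).
$$
If $M-m<\kappa$, then Eq. (13) gives $J(M-m)<I(M-m)\le I(M)$, so $\ell<0$. If $M-m\ge\kappa$, then
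$$
\partial_M\ell\ge1-\frac{\kappa}{1+M}\ge\frac1{1+\kappa}.
$$
Hence $\ell(\cdot,m)$ has a unique zero $\Phi(m)\ge m+\kappa$, and $\ell(M,m)$ has the sign of $M-\Phi(m)$. This sign property and the continuity of $\ell$ show that $\Phi$ is continuous. It is increasing because $\ell$ decreases in $m$.

Next, consider $\ell(M,\gamma M)$. It is negative for $M<\kappa H$. For $M\ge\kappa H$, its derivative is at least
$$
\frac1H-\frac{\kappa}{1+\kappa H}=\frac1{H(1+\kappa H)}>0 .
$$
It therefore has a unique zero $M^*=M(\kappa,\gamma)$, which proves the first assertion. Furthermore, $M-\Phi(\gamma M)$ has the sign of $M-M^*$. Since $\Phi$ is continuous and increasing, every sequence
$$
M_{n+1}=\Phi(\gamma M_n),\qquad M_0\ge0,\tag{15}
$$
converges monotonically to $M^*$.

**Step 3: part (a).** Take $u_t$ from Appendix A.2, and start Eq. (15) at $M_0=\beta\|u_0\|_\infty$. We show by induction that $\beta\|u_t\|_\infty\le M_t$.

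Assume this at time $t$ and fix $s$. Put $m=\gamma M_t$, $M=\Phi(m)$, $X=\beta\Delta_s$ and $h=\beta\gamma Pu_t(s,\cdot)$. Then $0\le h\le m$, and Eq. (8) gives $\beta u_{t+1}(s)=\langle X+h\rangle_1$.

Let $N(x)=\mu\{X\le x\}$. Doubling with $K=1$ says that $N(x)/x^\kappa$ is nonincreasing. With $c_0=N(1+M)/(1+M)^\kappa$, we thus have $N(x)\le c_0x^\kappa$ for $x\ge1+M$ and $N(x)\ge c_0x^\kappa$ for $0\le x\le1+M$. By Eq. (11),
$$
e\int\psi(X+h-M)\,d\mu\le e\int\varphi_{M,m}(X)\,d\mu\le c_0\big(I(M)-J(M-m)\big)=0 .
$$
This is equivalent to $\langle X+h\rangle_1\le M=M_{t+1}$, which completes the induction. Letting $t\to\infty$ proves (a).

**Step 4: part (b).** Now start Eq. (15) at $M_0=0$, so that $M_n\ge\kappa$ for $n\ge1$. Define continuous functions $q_n:[0,\infty)\to[0,1]$ by
$$
q_1=0,\qquad q_n=\frac{h_{M_n,\gamma M_{n-1}}}{\gamma M_{n-1}}\quad(n\ge2).
$$
Let $\mathcal A$ be the unit ball and $\Delta(a)=\|a\|^{d/\kappa}$. The MDP has an absorbing state $\bot$ with reward zero, and states $(b,n)$ for real $b>0$ and integers $n\ge1$. At $(b,n)$, action $a$ earns $-\Delta(a)$. It leads to $(b,n-1)$ with probability $q_n(b\Delta(a))$, and to $\bot$ otherwise.

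All rewards are nonpositive and action $0$ earns zero, so $V^*=0$ and $Q^*=r$. Since $\mu\{\Delta\le\epsilon\}=\min(1,\epsilon^\kappa)$ and $Q^*(\bot,\cdot)$ is constant, $Q^*$ is $(1,\kappa)$-doubling. For $\kappa=d$, it is concave and $1$-Lipschitz in the action.

Fix $\beta$ and $V_0$, and consider the states with $b=\beta$. We have $V_t(\bot)=\gamma^tV_0(\bot)\to0$. The update at $(\beta,n)$ is a continuous function of the values at its successors. By induction on $n$, the limit $v_n(\beta)=-\beta\lim_tV_t(\beta,n)$ therefore exists and does not depend on $V_0$. Under $\mu$, the variable $x=\beta\Delta(a)$ has density proportional to $x^{\kappa-1}$ on $[0,\beta]$. Hence, with $v_0=0$,
$$
v_n(\beta)=\frac{\int_0^\beta U(x)e^{-U(x)}x^{\kappa-1}dx}{\int_0^\beta e^{-U(x)}x^{\kappa-1}dx},\qquad U(x)=x+\gamma q_n(x)v_{n-1}(\beta).
$$

We claim that $v_n(\beta)\to M_n$ as $\beta\to\infty$. This holds for $n=0$. If it holds for $n-1$, then $U(x)-x$ is uniformly bounded for large $\beta$. By dominated convergence, $v_n(\beta)$ tends to the same ratio over $[0,\infty)$ with $U(x)=x+h_{M_n,\gamma M_{n-1}}(x)$. For this $U$, we have $\psi(U-M_n)=\varphi_{M_n,\gamma M_{n-1}}$. Its integral against $x^{\kappa-1}dx$ vanishes by Eqs. (12) and (15), so the ratio equals $M_n$.

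Since $\beta\mathcal E(\beta)\ge v_n(\beta)$, we obtain $\liminf_{\beta\to\infty}\beta\mathcal E(\beta)\ge M_n$ for every $n$. Together with $M_n\to M^*$ and part (a), this proves (b).

**Step 5: part (c).** By Eq. (13), $J(\kappa)=I(\kappa)<I(\kappa H)$, so $M^*>\kappa H$.

Let $\gamma\to1$ and put $y=M^*/H$. Dominated convergence gives $I(x)\sim x^\kappa$ as $x\to\infty$. Thus $J(y)=I(M^*)\to\infty$, and so $y\to\infty$. Eq. (14) gives $J(y)\sim\Gamma(\kappa+1)ye^{1+y}$. Taking logarithms in $J(y)=I(Hy)$, we find
$$
y=\kappa\ln H+(\kappa-1)\ln y+O(1).
$$
It follows that $y\sim\kappa\ln H$, and hence $\ln y=\ln\ln H+O(1)$. This proves (c). $\square$

For $\kappa=1$, we have $I(x)=x+3$. Eq. (13) then turns $I(Hy)=J(y)$ into $(H-1)y=(y-1)e^{1+y}$, which is the formula in Section 4.2.

### B.3 Proof of Theorem 5

By Theorem 3, there is a constant $B=B(K,\kappa,\gamma)$ such that, for every $\beta$ and $V_0$, we have $0\le\beta u_t\le B$ for all sufficiently large $t$. Fix such a $t$ and a state $s$, and take all expectations under $\pi_\beta(\cdot|s)$. Put
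$$
X=\beta\Delta_s,\qquad h=\beta\gamma Pu_t(s,\cdot)\in[0,B],\qquad\xi=h-\mathbb Eh .
$$
Eq. (10) gives $\mathbb Ee^{X/2}=Z_s(\beta/2)/Z_s(\beta)\le K2^\kappa$. Therefore
$$
\mathbb EX^2\le8K2^\kappa,\qquad\Pr(\Delta_s>\beta^{-1/2})\le K2^\kappa e^{-\sqrt\beta/2}.
$$
For $a,a'\in\mathcal C(Q^*,s,\epsilon)$, we have $|h(a)-h(a')|\le B\omega(\epsilon)$. Taking $a$ and $a'$ independent, we obtain
$$
\mathbb E\xi^2=\tfrac12\mathbb E(h(a)-h(a'))^2\le B^2\big(\omega(\beta^{-1/2})^2+K2^\kappa e^{-\sqrt\beta/2}\big).\tag{16}
$$
By Eq. (8), $\beta u_{t+1}(s)=\mathbb E[(X+h)e^{-\xi}]/\mathbb Ee^{-\xi}$. Since $X-\mathbb EX+\xi$ has mean zero,
$$
\beta u_{t+1}(s)-\mathbb EX-\mathbb Eh=\frac{\mathbb E\big[(X-\mathbb EX+\xi)(e^{-\xi}-1)\big]}{\mathbb Ee^{-\xi}}.
$$
The denominator is at least $1$, and $|e^{-\xi}-1|\le e^B|\xi|$. By the Cauchy–Schwarz inequality, the absolute value of the right side is at most $e^B\big(\sqrt{8K2^\kappa}+B\big)\sqrt{\mathbb E\xi^2}$. Eq. (16) bounds this by a quantity $\zeta(\beta)$ that tends to zero and does not depend on $s$, $t$ or $V_0$. Thus
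$$
|u_{t+1}(s)-g_s(\beta)-\gamma P_\beta u_t(s)|\le\zeta(\beta)/\beta .
$$
The function $\bar u=V^*-V^{\pi_\beta}$ satisfies $\bar u(s)=g_s(\beta)+\gamma P_\beta\bar u(s)$. Subtracting and iterating gives $\limsup_t\|u_t-\bar u\|_\infty\le H\zeta(\beta)/\beta$, which is the first claim.

If $K=1$, then $(1-\theta)g_s(\beta)\le D_\theta(s)\le\kappa\ln(1/\theta)/\beta$. Letting $\theta\to1$ gives $g_s(\beta)\le\kappa/\beta$. Hence $\|\bar u\|_\infty\le\kappa H/\beta$, and the second claim follows. $\square$

### B.4 Proof of Theorem 6

Fix a state $s'$ and a maximizer $a^*$ of $Q^*(s',\cdot)$, and put $L'=L\operatorname{diam}\mathcal A$. For $\tau\in(0,1]$, the set $a^*+\tau(\mathcal A-a^*)$ lies in $\mathcal A$ and has $\mu$-measure $\tau^d$, and $\Delta_{s'}\le\tau L'$ on it. Choosing $\tau=d/(d+\bar\beta L')$ gives
$$
-\ln Z_{s'}(\bar\beta)\le d\ln\frac1\tau+\bar\beta\tau L'\le d\Big[1+\ln\Big(1+\frac{\bar\beta L'}d\Big)\Big]=:\Lambda .
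$$
Let $\theta=1/(2H)$, and write $D_\theta(s';\beta)$ to show the dependence on $\beta$. By Tonelli's theorem,
$$
\int_0^{\bar\beta}D_\theta(s';\beta)\,d\beta=\int_0^{\bar\beta}g_{s'}(b)\int_b^{\min(\bar\beta,\,b/\theta)}\frac{d\beta}\beta\,db\le\Lambda\ln(2H).\tag{17}
$$
Each $V_t(s)$ is continuous in $\beta$ by induction and dominated convergence, so $\mathcal E_s$ is measurable. For $j\ge1$, the law of the state after $j$ steps of any policy is at most $C\nu$. Eq. (4) with $\theta_j=\theta$ therefore yields
$$
\mathcal E_s(\beta)\le w_1D_\theta(s;\beta)+C\sum_{j\ge1}w_{j+1}\gamma^j\int D_\theta(s';\beta)\,\nu(ds').
$$
Integrate over $\beta\in(0,\bar\beta)$ and apply Eq. (17). Since necessarily $C\ge1$, Eq. (9) bounds the result by $2CH\Lambda\ln(2H)$. $\square$
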